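\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BT}{{\mathbb T}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\ands}{\quad\mbox{and}\quad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

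\begin{document}

\title[Passive realizations of poset-causal systems]{Passive realizations of poset-causal systems:\ Forests, separable storage and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the bounded real lemma, the $H^\infty$ norm of a stable rational transfer function can be certified by a quadratic storage function. For a poset-causal system one wants a realization with the same zero pattern and a storage function that is a sum of local terms, one for each subsystem. We determine what this requirement costs when the realization, of any finite order, may be chosen freely. It costs nothing, for all stable transfer functions over a given finite poset, exactly when the Hasse diagram is a forest. The realization can in addition always be taken controllable exactly for the posets of coordinated linear systems, observable exactly for their duals, and minimal exactly for disjoint unions of chains. Over an arbitrary finite poset, the best certified gain is at most an absolute constant times $\log n$ times the $H^\infty$ norm, where $n\geq2$ bounds the McMillan degree, and the order $\log n$ is sharp. In terms of the number $p$ of subsystems, the worst ratio is of order $\sqrt p$.
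\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Large interconnected systems are commonly analyzed by giving each subsystem its own storage function and adding these up \cite{W72,MH78}. Such separable storage functions, or block diagonal solutions of Lyapunov and Riccati inequalities, also underlie structure preserving model reduction \cite{SM09}. They are known to lose nothing for some special classes, such as positive systems \cite{TL11}. For a general system in fixed coordinates they can be arbitrarily conservative. It is then natural to ask how much of the loss is due to the realization, and how much is forced by the transfer function and the communication structure.

We answer this question for the poset-causal systems of Shah and Parrilo \cite{SP08,SP13}, which include nested systems \cite{S13} and coordinated linear systems \cite{KRvS12}. The subsystems are labeled by a finite poset $\cP=(P,\succeq)$, with $P=\{1,\ldots,p\}$, and evolve according to
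\begin{equation}\label{eqSys}
\begin{aligned}
x_i(t+1)&=\sum_{j\succeq i}\bigl(A_{ij}x_j(t)+B_{ij}u_j(t)\bigr),\\
y_i(t)&=\sum_{j\succeq i}\bigl(C_{ij}x_j(t)+D_{ij}u_j(t)\bigr).
\end{aligned}
\end{equation}
The transfer function $G(z)=D+zC(I-zA)^{-1}B$ has the same zero pattern as the system matrices. We use discrete time for convenience, see Remark \ref{R:CT} for continuous time.

Lessard, Kristalny and Rantzer \cite{LKR13} showed that an unstable structured transfer function need not have a stabilizable and detectable structured realization. Ter Horst and Zeelie \cite{tHZ20} began a realization theory for poset-causal systems, covering controllability, observability, duality and a Kalman type reduction. See \cite{DL26} for recent work on realizations with prescribed sparsity. In \cite{tHZ20} the state space is the orthogonal sum of the local state spaces, and systems are reduced by orthogonal compression. The present paper treats the metric part of that theory, in which the norm of the state space is required to be a storage function.

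Let $G$ be stable and poset-causal. Its \emph{separable gain} $\|G\|_\cP$ is the infimum of all $\gamma>0$ for which some realization \eqref{eqSys} of $G$, of any finite order, admits a function $V(x)=\sum_i x_i^*H_ix_i$ with $H_i>0$ and
\begin{equation}\label{eqDiss}
V(Ax+Bu)-V(x)<\gamma^2\|u\|^2-\|Cx+Du\|^2\quad\mbox{for all }(x,u)\neq0 .
\end{equation}
Always $\|G\|_\cP\geq\|G\|_\infty$, and for $p=1$ equality is the bounded real lemma. Let $\kappa(\cP)$ be the supremum of $\|G\|_\cP/\|G\|_\infty$ over all nonzero $G$, of all block sizes.

We first decide when the bounded real lemma survives. By Theorem \ref{T:Forest}, $\kappa(\cP)=1$ if and only if the Hasse diagram of $\cP$ has no undirected cycle. Theorem \ref{T:Contr} adds the notions studied in \cite{tHZ20}. Controllable realizations suffice for all $G$ exactly when $\cP$ is the poset of a coordinated linear system, observable ones exactly when its dual is, and minimal ones exactly when $\cP$ is a disjoint union of chains.

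Our principal result, Theorem \ref{T:Log}, applies to every finite poset. If $G$ has McMillan degree at most $n$, with $n\geq2$, then
\begin{equation}\label{eqLog}
\|G\|_\cP\leq c_0\,(\log n)\,\|G\|_\infty .
\end{equation}
The constant $c_0$ is absolute, so it depends neither on the network nor on the location of the poles. Explicit examples over posets of height two show that the order $\log n$ cannot be improved. Theorem \ref{T:Shape} gives bounds that depend on $\cP$ alone. The largest value of $\kappa(\cP)$ among posets with $p$ elements is of order $\sqrt p$, and for posets of height two $\kappa(\cP)$ is determined up to an absolute factor by the degeneracy of the Hasse diagram.

The closest earlier work is in operator theory. Davidson, Paulsen and Power \cite{DPP94} proved a commutant lifting theorem for the incidence algebras of trees, extending the case of chains \cite{PP88}. The sufficiency in Theorem \ref{T:Forest} should be seen as a finite dimensional state space form of their theorem. Failure of lifting for particular posets, in the spirit of Parrott's example \cite{P70}, is also known, see \cite{PP90,D95}, but we are not aware of the full converse in the literature. Estimate \eqref{eqLog} is akin to the logarithmic estimates of Peller \cite{P82} for polynomials in an operator and of Bourgain \cite{B84} for finite rank operators on the disc algebra, although our proof uses neither. The example showing sharpness is built on a dyadic shift like that of Petermichl \cite{P00}. The lower bound in Theorem \ref{T:Shape} uses lacunary series with operator coefficients, as in Pisier's work \cite{P97}, and the splitting of a sparse pattern in the upper bound is familiar from Schur multipliers \cite{DD07}.

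The paper is laid out as follows. Section \ref{S:Prelim} fixes notation and collects elementary properties of the separable gain. Forests are characterized in Section \ref{S:Forest}, and controllability and observability are added in Section \ref{S:Contr}. Sections \ref{S:Log} and \ref{S:Shape} contain the bounds in terms of the degree and of the poset, respectively.

\section{Poset-causal systems and separable storage}\label{S:Prelim}

\subsection{Order structures}
We follow the conventions of \cite{tHZ20}. For $R\subseteq P$, the sets $\dn R$ and $\up R$ consist of the elements that are $\preceq$, respectively $\succeq$, some element of $R$. We call $R$ a \emph{down-set} if $R=\dn R$ and an \emph{up-set} if $R=\up R$. If $j\succ i$ and nothing lies strictly in between, then $j$ is a \emph{parent} of $i$ and $i$ is a \emph{child} of $j$.

The \emph{Hasse diagram} is the undirected graph that joins parents to children. The \emph{comparability graph} joins all distinct comparable elements, and a subset of $P$ is \emph{connected} if it is connected in this graph. The two graphs coincide if $\cP$ has \emph{height two}, by which we mean that no chain has three elements. The \emph{dual} of $\cP$ is obtained by reversing the order.

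A block matrix $M=[M_{ij}]_{i,j\in P}$ is \emph{poset-causal} if $M_{ij}=0$ whenever $j\not\succeq i$. Blocks may have zero rows or zero columns. Products and inverses of such matrices are poset-causal. We write $M(R,S)$ for the submatrix with block rows in $R$ and block columns in $S$. The local input, state and output spaces are $\cU_i$, $\cX_i$ and $\cY_i$, and $\cX_R=\bigoplus_{i\in R}\cX_i$, and so on. Direct sums of poset-causal matrices are formed node by node.

\subsection{Passive realizations}
A \emph{stable poset-causal function} is a rational matrix function with poset-causal values and no poles in the closed unit disc. Its norm $\|G\|_\infty$ is the maximum of $\|G(z)\|$ over the unit circle $\BT$. Its McMillan degree is the least order of an unstructured realization $D+zC(I-zA)^{-1}B$.

\begin{defn}
A \emph{passive realization} of $G$ over $\cP$ is a realization \eqref{eqSys} with finite dimensional local state spaces whose system matrix $M=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ satisfies $\|M\|<1$.
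\end{defn}

After a local change of coordinates, \eqref{eqDiss} says that $G/\gamma$ has a passive realization. Hence $\|G\|_\cP$ is the infimum of the $\gamma$ with this property.

\begin{lem}\label{L:Basic}
For stable poset-causal functions of compatible sizes the following hold.
\begin{itemize}
\item[(i)] $\|G\|_\infty\leq\|G\|_\cP$, and $G$ has a passive realization if and only if $\|G\|_\cP<1$.
\item[(ii)] $\|G\|_\cP=\|G\|_\infty$ if $G$ is constant or block diagonal.
\item[(iii)] $\|G_1\oplus G_2\|_\cP=\max\{\|G_1\|_\cP,\|G_2\|_\cP\}$ and $\|G_2G_1\|_\cP\leq\|G_2\|_\cP\|G_1\|_\cP$.
\item[(iv)] $\|G_1+G_2\|_\cP\leq\|G_1\|_\cP+\|G_2\|_\cP$ and $\|G\|_\cP\leq p\|G\|_\infty$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
For (i), sum \eqref{eqDiss} over time, and note that the outputs of a passive realization may be multiplied by any scalar of modulus at most $1+\epsilon$, for some $\epsilon>0$. For (ii), use no states if $G$ is constant, and otherwise apply the strict bounded real lemma \cite{ZDG96} to each diagonal block.

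Direct sums and series connections of passive realizations are passive, as one sees by adding the dissipation inequalities. Deleting inputs or outputs also preserves passivity. This gives (iii). The triangle inequality follows from (ii), (iii) and
\[
G_1+G_2=\mat{\sqrt{\gamma_1}I&\sqrt{\gamma_2}I}\mat{G_1/\gamma_1&0\\0&G_2/\gamma_2}\mat{\sqrt{\gamma_1}I\\ \sqrt{\gamma_2}I},\qquad\gamma_l>\|G_l\|_\cP.
\]
Finally, the $j$-th block column of $G$ is obtained by computing $G(\dn j,j)u_j$ at node $j$ and handing the components to the nodes in $\dn j$. It is thus the product of a constant poset-causal contraction and a block diagonal function of norm at most $\|G\|_\infty$. Summing over $j$ completes the proof.
\end{proof}

\begin{rem}\label{R:Real}
We allow complex coefficients, but the results also hold over the reals. Replace each complex block $X+\mathrm{i}Y$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$. This turns a complex passive realization of a real $G$ into a real one of $G\oplus G$, and hence of $G$. Applied to the coefficients of a complex $G$, it gives a real function that is locally unitarily equivalent to $G(z)\oplus\overline{G(\bar z)}$, and so has the same two norms as $G$.
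\end{rem}

\begin{rem}\label{R:CT}
For a stable system $\dot x=Ax+Bu$, $y=Cx+Du$, put $\xi=(x-\dot x)/\sqrt2$ and $\xi^+=(x+\dot x)/\sqrt2$. Then $\|\xi^+\|^2-\|\xi\|^2=\frac{d}{dt}\|x\|^2$, and $(\xi,u)\mapsto(\xi^+,y)$ is the usual Cayley transform of the system. This invertible transformation preserves the zero pattern, passivity, controllability, observability and the $H^\infty$ norm. So all results carry over to continuous time.
\end{rem}

\subsection{Factorization along the Hasse diagram}
We will twice use the following fact, obtained by taking a Schur complement in $I-MM^*$:
\begin{equation}\label{eqSchur}
M=\mat{X&0\\F&Y},\quad\|M\|<1\quad\Longrightarrow\quad F(I-X^*X)^{-1}F^*+YY^*<I .
\end{equation}
The next lemma is the source of the lower bounds in Sections \ref{S:Log} and \ref{S:Shape}.

\begin{lem}\label{L:Edge}
Suppose $G$ has a passive realization. Then there are stable rational functions $\Phi_j=\sum_{b\geq0}\Phi_{j,b}z^b$ and $\Psi_i=\sum_{a\geq0}\Psi_{i,a}z^a$ and a constant poset-causal matrix $K$ such that:
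\begin{itemize}
\item[(i)] $\sum_b\Phi_{j,b}^*\Phi_{j,b}\leq I$ and $\sum_a\Psi_{i,a}\Psi_{i,a}^*\leq I$ for all $i,j$;
\item[(ii)] $G_{ij}=\Psi_iK_{ij}\Phi_j$ whenever $j$ is a parent of $i$;
\item[(iii)] $\|K(T,S)\|\leq1$ whenever $S$ and $T$ are antichains with $T\cap\up S=\emptyset$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Group the system matrix by nodes, so that $M_{ij}$ maps $\cX_j\oplus\cU_j$ into $\cX_i\oplus\cY_i$. Put $\Lambda_j=(I-M_{jj}^*M_{jj})^{1/2}$ and $\Lambda'_i=(I-M_{ii}M_{ii}^*)^{1/2}$, and define $K_{ij}=(\Lambda'_i)^{-1}M_{ij}\Lambda_j^{-1}$,
\[
\Phi_j(z)=\Lambda_j\mat{z(I-zA_{jj})^{-1}B_{jj}\\ I}\ands\Psi_i(z)=\mat{zC_{ii}(I-zA_{ii})^{-1}&I}\Lambda'_i .
\]
On $\BT$ we have $\Phi_j^*\Phi_j=I-G_{jj}^*G_{jj}$ and $\Psi_i\Psi_i^*=I-G_{ii}G_{ii}^*$, so (i) follows from Parseval's identity. If $j$ is a parent of $i$, then a signal from $u_j$ to $y_i$ passes through no other node, and solving \eqref{eqSys} on $\{i,j\}$ gives (ii). For (iii), apply \eqref{eqSchur} to $M(S\cup T,S\cup T)$, noting that $M(S,T)=0$ and that $M(S,S)$ and $M(T,T)$ are block diagonal.
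\end{proof}

\section{The bounded real lemma over a poset}\label{S:Forest}

This section is devoted to the following characterization.

\begin{thm}\label{T:Forest}
For a finite poset $\cP$ the following are equivalent:
\begin{itemize}
\item[(i)] the Hasse diagram of $\cP$ is a forest;
\item[(ii)] every stable poset-causal function $G$ with $\|G\|_\infty<1$ has a passive realization, that is, $\kappa(\cP)=1$.
\end{itemize}
\end{thm}

\subsection{Forests}
The realization is built by cutting one edge at a time.

\begin{proof}[\bf Proof of (i)$\Rightarrow$(ii)]
We use induction on $p$. If there are no edges, Lemma \ref{L:Basic}(ii) applies. Otherwise let $a$ be a parent of $b$. Remove this edge, let $P_2$ be the component that contains $b$, and put $P_1=P\setminus P_2$. A descending path cannot leave $P_2$, and can enter it only through the removed edge. Hence the induced posets on $P_1$ and $P_2$ have forests as Hasse diagrams, $\up a\subseteq P_1$, $\dn b\subseteq P_2$, and
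\[
G=\mat{G_1&0\\F\Pi&G_2}.
\]
Here $\Pi$ is the coordinate projection of $\cU_{P_1}$ onto $\cU_{\up a}$, and the nonzero block rows of $F$ lie in $\dn b$.

The rational function $\Pi(I-G_1^*G_1)^{-1}\Pi^*$ is positive definite on $\BT$. By spectral factorization it equals $WW^*$ there, with $W$ and $W^{-1}$ stable and rational. By \eqref{eqSchur} we have $\|\mat{FW&G_2}\|_\infty<1$. Choose $\tau<1$ so close to $1$ that the second of the functions
\[
L_1=\mat{G_1\\ \tau W^{-1}\Pi}\ands L_2=\mat{\tau^{-1}FW&G_2}
\]
has norm less than one. Since $W^{-1}\Pi(I-G_1^*G_1)^{-1/2}$ is a coisometry on $\BT$, we have $I-L_1^*L_1\geq(1-\tau^2)(I-G_1^*G_1)>0$. So $\|L_1\|_\infty<1$ as well.

Assign the extra outputs of $L_1$ to node $a$ and the extra inputs of $L_2$ to node $b$. Then $L_1$ and $L_2$ are poset-causal over $P_1$ and $P_2$, and by induction they have passive realizations. Connect the extra outputs to the extra inputs. This realizes $G$. The result is poset-causal, because the connecting signal depends only on nodes in $\up a$ and acts only on nodes in $\dn b$. It is passive, because this signal cancels when the two dissipation inequalities are added.
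\end{proof}

\subsection{Cycles}
For the converse we test passive realizations against a family of small operators. Let $S_1,\ldots,S_q$ be down-sets and $T_1,\ldots,T_q$ up-sets. For $i\in S_\alpha\cap T_\beta$ let scalars $t_{\beta\alpha}(i)$ be given, subject to two conditions:
\begin{itemize}
\item[(a)] $t_{\beta\alpha}(i)=t_{\beta\alpha}(j)$ if $i,j\in S_\alpha\cap T_\beta$ are comparable;
\item[(b)] for each $i$, the matrix $[t_{\beta\alpha}(i)]$, indexed by the $\beta$ with $i\in T_\beta$ and the $\alpha$ with $i\in S_\alpha$, is a contraction.
\end{itemize}
For a poset-causal matrix $M$ put
\[
\rho(M)=\bigoplus_\alpha M(S_\alpha,S_\alpha)\oplus\bigoplus_\beta M(T_\beta,T_\beta).
\]
Then $\rho$ is multiplicative and $\|\rho(M)\|\leq\|M\|$. For any choice of block sizes, let $Z$ be the operator that vanishes on the $T_\beta$-summands and maps the component at node $i$ of the $S_\alpha$-summand to the component at node $i$ of each $T_\beta$-summand, with factor $t_{\beta\alpha}(i)$.

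Clearly $Z^2=0$, and $\|Z\|\leq1$ by (b). If $j\succeq i$, $j\in S_\alpha$ and $i\in T_\beta$, then both nodes lie in $S_\alpha\cap T_\beta$. So (a) gives $Z\rho(M)=\rho(M)Z$. Define
\[
\sigma(G)=\rho(G(0))+\rho(G'(0))Z .
\]

\begin{lem}\label{L:Test}
For every stable poset-causal $G$ we have $\|\sigma(G)\|\leq\|G\|_\cP$.
\end{lem}

\begin{proof}[\bf Proof]
Let $(A,B,C,D)$ be a passive realization of $G$. Given $u$, put $x=Z\rho(B)u$ and $x^+=\rho(A)x+\rho(B)u$. Then $Zx^+=x$, so $\|x\|\leq\|x^+\|$. Also $\sigma(G)u=\rho(C)x+\rho(D)u$. Applying $\rho$ to the system matrix gives a contraction, so
\[
\|x^+\|^2+\|\sigma(G)u\|^2\leq\|x\|^2+\|u\|^2 .
\]
Thus $\|\sigma(G)\|\leq1$, and the lemma follows by scaling.
\end{proof}

\begin{lem}\label{L:Obstr}
Assume $\kappa(\cP)=1$.
\begin{itemize}
\item[(i)] A nonempty intersection of a connected down-set and a connected up-set is connected.
\item[(ii)] If $a_1,a_2\succeq b_1,b_2$, then $a_1,a_2\succeq c\succeq b_1,b_2$ for some $c\in P$.
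\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Take data as above with all $S_\alpha$ and $T_\beta$ connected. Restrict $\sigma$ to the poset-causal polynomials with scalar blocks, a unital subalgebra of $C(\BT,\BC^{p\times p})$. The operators $\sigma(G)$ then act on a space $\cH$ with orthonormal basis $e_i^\alpha$ ($i\in S_\alpha$) and $f_i^\beta$ ($i\in T_\beta$).

Since $\kappa(\cP)=1$, Lemma \ref{L:Test} shows that $\sigma$ is unital and completely contractive. By Arveson's dilation theorem \cite[Chapter 7]{P02} there is a unital $*$-representation $\pi$ of $C(\BT,\BC^{p\times p})$ on a Hilbert space containing $\cH$ such that $\sigma(G)=P_\cH\pi(G)|_\cH$. Let $\varepsilon_{ij}$ be the images of the matrix units under $\pi$, and let $U=\pi(zI)$, a unitary that commutes with them.

If $j\succeq i$ are in $S_\alpha$, then $P_\cH\varepsilon_{ij}e_j^\alpha=e_i^\alpha$, and comparing norms gives $\varepsilon_{ij}e_j^\alpha=e_i^\alpha$. By connectedness, $\xi_\alpha=\varepsilon_{1i}e_i^\alpha$ does not depend on $i\in S_\alpha$. Likewise $\eta_\beta=\varepsilon_{1i}f_i^\beta$ does not depend on $i\in T_\beta$.

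The operator $\varepsilon_{1i}$ is isometric on the range of $\varepsilon_{ii}$, which is $U$-invariant and contains all $e_i^\alpha$ and $f_i^\beta$. Hence the $\xi_\alpha$ are unit vectors, and two of them are orthogonal when the corresponding down-sets meet. The same goes for the $\eta_\beta$. Moreover,
\begin{equation}\label{eqt}
\langle U\xi_\alpha,\eta_\beta\rangle=\langle Ue_i^\alpha,f_i^\beta\rangle=\langle Ze_i^\alpha,f_i^\beta\rangle=t_{\beta\alpha}(i)\quad\mbox{for all }i\in S_\alpha\cap T_\beta .
\end{equation}

If (i) fails, take $q=1$ and let $t_{11}$ be $1$ on one component of $S_1\cap T_1$ and $-1$ on the others. This contradicts \eqref{eqt}.

If (ii) fails, take $q=2$, $S_\alpha=\dn a_\alpha$, $T_\beta=\up b_\beta$ and $t_{\beta\alpha}\equiv1/\sqrt2$. No node lies in all four sets, so (b) holds. Both $\xi_1,\xi_2$ and $\eta_1,\eta_2$ are orthonormal pairs. By \eqref{eqt}, the $2\times2$ matrix with all entries $1/\sqrt2$ is a contraction, which is false.
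\end{proof}

\begin{proof}[\bf Proof of (ii)$\Rightarrow$(i) in Theorem \ref{T:Forest}]
Assume that $\kappa(\cP)=1$ and that the Hasse diagram has a cycle. A cycle consists of $2k$ maximal monotone paths, with peaks $a_l$ and valleys $b_l$ such that $a_l\succ b_l\prec a_{l+1}$, indices taken modulo $k$. Choose a cycle with $k$ minimal, and write $[b,a]=\up b\cap\dn a$.

If $k=1$, then $[b_1,a_1]$ is not a chain, so it contains incomparable elements $c$ and $d$. The sets $\dn\{c,d\}$ and $\up\{c,d\}$ are connected and their intersection is $\{c,d\}$. This contradicts Lemma \ref{L:Obstr}(i).

If $k=2$, then no cycle has a single peak. So the monotone path between two comparable elements is unique and contains everything in between. Hence $[b_1,a_1]$ and $[b_2,a_2]$ are disjoint arcs of the cycle. This contradicts Lemma \ref{L:Obstr}(ii).

Let $k\geq3$. We claim that $a_l\succeq b_m$ only if $m\in\{l-1,l\}$. If not, we may assume $a_1\succeq b_m$ with $2\leq m\leq k-1$. The arc of the cycle through $a_1,b_1,\ldots,a_m,b_m$ consists of $2m-1$ monotone paths and is not monotone. A descending path from $a_1$ to $b_m$ therefore has a segment that joins two vertices of the arc and has no edge or interior vertex on it. With part of the arc, this segment forms a cycle with at most $m<k$ peaks. This proves the claim.

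Now $\dn\{a_1,a_2\}$ and $\up\{b_2,\ldots,b_k\}$ are connected. By the claim their intersection is $[b_k,a_1]\cup[b_2,a_2]$, and no element of one of these intervals is comparable with an element of the other. Again Lemma \ref{L:Obstr}(i) is contradicted.
\end{proof}

\begin{ex}
Let $1\succ2\succ4$ and $1\succ3\succ4$, with $2$ and $3$ incomparable. Take scalar inputs at nodes $1,2,3$, scalar outputs at nodes $2,3,4$, and
\[
G(z)=\mat{1&z&0\\1&0&-z\\0&1&1}.
\]
On $\BT$ the eigenvalues of $G^*G$ are $3,3,0$, so $\|G\|_\infty=\sqrt3$. Take $S_1=\{2,3,4\}$, $T_1=\{1,2,3\}$, $t_{11}(2)=1$ and $t_{11}(3)=-1$. Then $\sigma(G)$ has the submatrix obtained from $G$ by replacing both $z$ and $-z$ by $1$, which has norm $2$. So no realization with separable storage, of any order, certifies a gain below $2$.
\end{ex}

\section{Controllability, observability and duality}\label{S:Contr}

As in \cite{tHZ20}, a poset is \emph{in-ultra transitive} if any two elements with a common lower bound are comparable, and \emph{out-ultra transitive} if its dual is in-ultra transitive. In-ultra transitive posets are the forests in which each node has at most one parent, that is, the posets of coordinated linear systems. A poset has both properties exactly when it is a disjoint union of chains. Controllability and observability are meant here in the classical sense, for the global system.

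\begin{thm}\label{T:Contr}
Let $\cP$ be a finite poset. Every stable poset-causal function $G$ with $\|G\|_\infty<1$ has a passive realization that is
\begin{itemize}
\item[(i)] controllable, if and only if $\cP$ is in-ultra transitive;
\item[(ii)] observable, if and only if $\cP$ is out-ultra transitive;
\item[(iii)] controllable and observable, if and only if $\cP$ is a disjoint union of chains.
\end{itemize}
For the posets in (i) and (ii), this realization can be chosen of order at most $pn$, where $n$ is the McMillan degree of $G$.
\end{thm}

The proof rests on a Kalman reduction which, unlike the one in \cite{tHZ20}, is allowed to move the local state spaces.

\begin{lem}\label{L:Kalman}
Let $\cP$ be in-ultra transitive. The restriction of a passive realization to its reachable subspace $\cR$ is a passive realization over $\cP$, for a suitable orthogonal decomposition of $\cR$.
\end{lem}

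\begin{proof}[\bf Proof]
Let $\cR^j\subseteq\cX_{\dn j}$ be the smallest $A$-invariant subspace that contains $B\cU_{\dn j}$. The children $c$ of $j$ have disjoint downstream sets, so the $\cR^c$ are mutually orthogonal subspaces of $\cR^j$. Put $\cX'_j=\cR^j\ominus\bigoplus_c\cR^c$.

By induction $\cR^j=\bigoplus_{i\preceq j}\cX'_i$. Distinct maximal elements also have disjoint downstream sets, so $\cR=\bigoplus_{i\in P}\cX'_i$. The inclusions $A\cX'_j\subseteq\cR^j$, $B\cU_j\subseteq\cR^j$ and $C\cX'_j\subseteq\cY_{\dn j}$ say that the restricted system is poset-causal. Its system matrix is a compression of the original one.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Contr}]
Sufficiency in (i) follows from Theorem \ref{T:Forest} and Lemma \ref{L:Kalman}.

For the order bound, take a controllable passive realization, with unobservable subspace $\cN$. Then $\dim\cN^\perp=n$. Compress the system to $\bigoplus_jP_{\cX_j}\cN^\perp$, which has dimension at most $pn$. The compression is passive and poset-causal. It still realizes $G$, since its state space contains the $A^*$-invariant subspace $\cN^\perp$, which contains the range of $C^*$. Now apply Lemma \ref{L:Kalman} once more.

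For necessity, let $a$ and $b$ be incomparable with a common lower bound $c$. Take scalar inputs at $a,b$, scalar outputs at $a,b,c$, and
\[
G(z)=\frac25\mat{z&0\\0&z\\1+z&1-z},\quad\mbox{so that}\quad\|G\|_\infty=\frac2{\sqrt5}<1 .
\]
Suppose $G$ has a controllable passive realization. Then $\cX_i=\{0\}$ for $i\notin\dn\{a,b\}$, so there are no states or inputs strictly upstream of $a$ or $b$.

The row $C(c,P)-C(a,P)+C(b,P)$ annihilates $A^lB$ for all $l\geq0$, and so it is zero. Thus $y_c$ depends only on $x_a,x_b,u_a,u_b$, and
\[
G_{cj}(z)=D_{cj}+zC_{cj}(I-zA_{jj})^{-1}B_{jj},\qquad j=a,b .
\]
Take $u_a=u_b=1$, $x_a=(I-A_{aa})^{-1}B_{aa}$, $x_b=-(I+A_{bb})^{-1}B_{bb}$, and all other states zero. The next states at $a$ and $b$ are $x_a$ and $-x_b$, while $y_c=G_{ca}(1)+G_{cb}(-1)=8/5$. Passivity gives $64/25<2$, a contradiction.

Transposition exchanges passive realizations over $\cP$ and over its dual, and it exchanges controllability and observability. This proves (ii). Necessity in (iii) follows from (i) and (ii). For sufficiency, apply Lemma \ref{L:Kalman} to an observable passive realization, noting that the restriction remains observable.
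\end{proof}

\section{The separable gain and the McMillan degree}\label{S:Log}

We now turn to arbitrary posets and prove the principal result of the paper.

\begin{thm}\label{T:Log}
There is an absolute constant $c_0$ such that, for every finite poset $\cP$, every $n\geq2$ and every stable poset-causal function $G$ of McMillan degree at most $n$,
\[
\|G\|_\cP\leq c_0\,(\log n)\,\|G\|_\infty .
\]
Conversely, for every $k\geq2$ there are a poset $\cP$ of height two and a real poset-causal polynomial $G$ of McMillan degree less than $8^k$ such that $\|G\|_\infty=1$ and $\|G\|_\cP\geq(k-1)/12$.
\end{thm}

\subsection{The upper bound}
The idea is to write $G$ as a combination of its own values, which are constant poset-causal matrices, with scalar analytic coefficients whose moduli have a small sum. The plain Cauchy formula gives a bound that deteriorates as the poles approach $\BT$. A weight removes this dependence.

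\begin{lem}\label{L:Kernel}
Let $n\geq2$, let $\lambda_1,\ldots,\lambda_n$ lie in the open unit disc, and put
\[
\theta(z)=\prod_{l=1}^n\frac{z-\bar\lambda_l}{1-\lambda_lz}.
\]
There are a rectifiable Jordan curve $\Gamma$ that surrounds the closed unit disc and a function $\Omega$, analytic and without zeros on and inside $\Gamma$, such that:
\begin{itemize}
\item[(i)] $\theta$ has no poles on or inside $\Gamma$, and $|\theta|\leq e$ on $\Gamma$;
\item[(ii)] for an absolute constant $c_1$ and all $z\in\BT$,
\[
\int_\Gamma\left|\frac{\Omega(\zeta)}{\Omega(z)}\right|\frac{|d\zeta|}{|\zeta-z|}\leq c_1\log n .
\]
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Let $d(z)=\min_l|1-\lambda_lz|$. This function is $1$-Lipschitz, and $0<d\leq2$ on $\BT$. Define $\Gamma$ by
\[
\zeta(\omega)=\Bigl(1+\frac{d(\omega)}{4n}\Bigr)\omega,\qquad\omega\in\BT,
\]
so that $|d\zeta|\leq2|d\omega|$. For $\zeta$ on the segment from $\omega$ to $\zeta(\omega)$ and every $l$,
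\begin{equation}\label{eqClose}
|(1-\lambda_l\zeta)-(1-\lambda_l\omega)|\leq\tfrac14|1-\lambda_l\omega| .
\end{equation}
So $\theta$ has no poles on or inside $\Gamma$. For $\zeta=\zeta(\omega)$ we have $|\zeta|^2-1\leq9d(\omega)/(16n)$, and also $1-|\lambda_l|^2\leq2|1-\lambda_l\omega|$. Together with \eqref{eqClose} this gives
\[
\left|\frac{\zeta-\bar\lambda_l}{1-\lambda_l\zeta}\right|^2=1+\frac{(|\zeta|^2-1)(1-|\lambda_l|^2)}{|1-\lambda_l\zeta|^2}\leq1+\frac2n ,
\]
which proves (i).

On the closed disc $1-\lambda_lz$ has positive real part. So \eqref{eqClose} shows that $|\arg(1-\lambda_lz)|<2\pi/3$ on and inside $\Gamma$. There, with principal branches, $S(z)=\sum_l(1-\lambda_lz)^{-1/2}$ is analytic and
\[
\tfrac12d(z)^{-1/2}\leq\operatorname{Re}S(z)\leq|S(z)|\leq n\,d(z)^{-1/2}.
\]
Put $\epsilon=1/(2\log2n)<\frac12$ and $\Omega=S^{2\epsilon}$. Since $(2n)^{2\epsilon}=e$ and $d(\zeta(\omega))\geq\frac34d(\omega)$,
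\begin{equation}\label{eqRatio}
\left|\frac{\Omega(\zeta(\omega))}{\Omega(z)}\right|\leq4\left(\frac{d(z)}{d(\omega)}\right)^\epsilon,\qquad z,\omega\in\BT .
\end{equation}

Next, $|\zeta(\omega)-z|$ is at least $|\omega-z|$ and at least $d(\omega)/(4n)$. As $d(z)\leq d(\omega)+|\omega-z|$, it follows that
\begin{equation}\label{eqDist}
6|\zeta(\omega)-z|\geq|\omega-z|+d(z)/n .
\end{equation}

For each $l$ there is $\omega_l\in\BT$ with $|\omega-\omega_l|\leq2|1-\lambda_l\omega|$ on $\BT$. Hence $\{\omega\in\BT:d(\omega)<s\}$ has length at most $2\pi ns$. By rearrangement, any $E\subseteq\BT$ of length at most $\pi r$ satisfies
\begin{equation}\label{eqAvg}
\int_Ed(\omega)^{-\epsilon}|d\omega|\leq\int_0^{\pi r}\Bigl(\frac{2\pi n}t\Bigr)^\epsilon dt\leq2\pi r\Bigl(\frac{2n}r\Bigr)^\epsilon .
\end{equation}

Fix $z\in\BT$ and put $r_m=2^md(z)/n$. Split $\BT$ into the set $E_0$ where $|\omega-z|\leq r_0$ and the sets $E_m$ where $r_{m-1}<|\omega-z|\leq r_m$, for $m\geq1$. The set $E_m$ has length at most $\pi r_m$, and $|\zeta(\omega)-z|\geq r_m/12$ on it, by \eqref{eqDist}. By \eqref{eqRatio} and \eqref{eqAvg}, its contribution to the integral in (ii) is at most
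\[
192\pi\Bigl(\frac{2n\,d(z)}{r_m}\Bigr)^\epsilon=192\pi(2n^2)^\epsilon2^{-m\epsilon}\leq192\pi e\,2^{-m\epsilon}.
\]
The sum over $m$ is $O(1/\epsilon)=O(\log n)$.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem \ref{T:Log}]
Let $\|G\|_\infty=1$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of the state matrix of an unstructured minimal realization, padded with zeros. Then $G(z)\prod_l(1-\lambda_lz)$ is a polynomial of degree at most $n$. So $G/\theta$ is analytic for $|z|\geq1$, including infinity. By the maximum principle and Lemma \ref{L:Kernel}(i), $\|G(\zeta)\|\leq e$ on $\Gamma$. Cauchy's formula for $\Omega G$ gives
\[
G(z)=\frac1{2\pi\mathrm i}\int_\Gamma G(\zeta)\,\frac{\Omega(\zeta)}{\Omega(z)}\,\frac{d\zeta}{\zeta-z},\qquad|z|\leq1 .
\]

Let $\eta>0$. A sufficiently fine Riemann sum $\sum_\alpha f_\alpha(z)G(\zeta_\alpha)$ is within $\eta$ of $G$ on $\BT$, and satisfies $\sum_\alpha|f_\alpha|\leq c_1\log n$ there by Lemma \ref{L:Kernel}(ii). Each $f_\alpha$ is a constant multiple of $1/(\Omega(z)(\zeta_\alpha-z))$, so it has an analytic square root near the closed disc.

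Approximate these roots by polynomials $g_1,\ldots,g_N$. Then
\[
\widetilde G=\mat{g_1I&\cdots&g_NI}\ \diag\bigl(G(\zeta_1),\ldots,G(\zeta_N)\bigr)\mat{g_1I\\\vdots\\g_NI}
\]
satisfies $\|G-\widetilde G\|_\infty\leq2\eta$, and $\sum_\alpha|g_\alpha|^2\leq c_1\log n+\eta$ on $\BT$. When grouped by nodes, the first and last factors are block diagonal, and the middle factor is constant and poset-causal. Lemma \ref{L:Basic} now yields
\[
\|G\|_\cP\leq\|\widetilde G\|_\cP+p\|G-\widetilde G\|_\infty\leq e(c_1\log n+\eta)+2p\eta .
\]
Let $\eta\to0$.
\end{proof}

\subsection{The lower bound}
Let $k\geq2$ and $J=\{0,1,\ldots,2^k-1\}$. Write $\alpha_1,\ld,\alpha_k$ for the binary digits of $\alpha\in J$, with $\alpha_k$ the most significant. Let $\ell(\alpha,\beta)$ be the largest index at which the digits of $\alpha$ and $\beta$ differ, with $\ell(\alpha,\alpha)=0$. Let $e_1,\ldots,e_k$ be the standard basis of $\BZ_2^k$, and put $e_0=0$.

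The poset has an upper and a lower level, each a copy of $J\times\BZ_2^k$, with $N=4^k$ elements. An upper node $j=(\beta,g)$ is a parent of a lower node $i=(\alpha,h)$ if
\[
\alpha>\beta,\qquad\ell:=\ell(\alpha,\beta)\geq2\ands h=g+e_\ell .
\]
There are no other strict relations. Each upper node has a scalar input and each lower node a scalar output. For these pairs we put
\begin{equation}\label{eqEx}
G_{ij}(z)=2^{1-\ell}s_{ij}\,z^{\alpha-\beta},\quad\mbox{where}\quad s_{ij}=(-1)^{\alpha_{\ell-1}+\beta_{\ell-1}},
\end{equation}
and all other entries are zero. A shift register for each input shows that the McMillan degree is less than $8^k$.

\begin{lem}\label{L:ExNorm}
The function \eqref{eqEx} satisfies $\|G\|_\infty=1$ and $\sum_{i,j}|G_{ij}(1)|=(k-1)N/2$.
\end{lem}

\begin{proof}[\bf Proof]
On $\BT$ we have $G(z)=\diag(z^\alpha)\,G(1)\diag(z^{-\beta})$, so $\|G\|_\infty=\|G(1)\|$.

Let $I$ run over the dyadic subintervals of $J$ of length $2^{\ell(I)}\geq4$, with lower half $I^-$ and upper half $I^+$. Let $\chi_{I^\pm}$ be the normalized Haar vector of $I^\pm$, whose entry at $\alpha\in I^\pm$ is $2^{(1-\ell(I))/2}(-1)^{\alpha_{\ell(I)-1}}$. Let $T_\ell$ be the permutation matrix of translation by $e_\ell$. Then
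\[
G(1)=\sum_I\chi_{I^+}\chi_{I^-}^*\otimes T_{\ell(I)} .
\]
Haar vectors of distinct intervals are orthonormal, so $G(1)$ is a nonzero partial isometry.

For each $\ell=2,\ldots,k$ there are $2^{k-\ell}4^{\ell-1}2^k$ entries of modulus $2^{1-\ell}$, and together they contribute $N/2$.
\end{proof}

The signs $s_{ij}$ are what keeps $\|G\|_\infty$ small. The next lemma shows that they can be removed at bounded cost from the edges that straddle a given $t\in J$.

\begin{lem}\label{L:Signs}
Let $t\in J$, and let $K=[K_{ij}]$ be a block matrix whose rows are the lower nodes with $\alpha\geq t$ and whose columns are the upper nodes with $\beta\leq t$. If $K_{ij}=0$ unless $j\succ i$, then $\|[s_{ij}K_{ij}]\|\leq6\|K\|$.
\end{lem}

\begin{proof}[\bf Proof]
Put $\mu=\ell(\alpha,t)$, a function of the row, and $\nu=\ell(\beta,t)$, a function of the column. Let $j\succ i$ and $\ell=\ell(\alpha,\beta)$. The smallest dyadic interval that contains $\alpha$ and $\beta$ also contains $t$. So either $\mu=\ell>\nu$ or $\nu=\ell>\mu$. Since $h=g+e_\ell$, the first case occurs exactly when $h+e_\mu=g$, and the second exactly when $h=g+e_\nu$.

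In the first case $\beta_{\ell-1}=t_{\ell-1}$, except when $\nu=\mu-1$, and then these digits differ. The second case is symmetric. Put $\varphi_i=(-1)^{\alpha_{\mu-1}+t_{\mu-1}}$ and $\psi_j=(-1)^{\beta_{\nu-1}+t_{\nu-1}}$, to be read as $1$ if $\mu<2$, respectively $\nu<2$. Then, whenever $j\succ i$,
\[
s_{ij}=\varphi_i\,1_{\{h+e_\mu=g\}}\bigl(1-2\cdot1_{\{\mu-1=\nu\}}\bigr)+\psi_j\,1_{\{h=g+e_\nu\}}\bigl(1-2\cdot1_{\{\mu=\nu-1\}}\bigr).
\]
Up to signs of rows and columns, this is a combination of four functions of the form $1_{\{f(i)=f'(j)\}}$, with coefficients $1,-2,1,-2$. Multiplying the blocks of $K$ by such a function leaves a direct sum of submatrices of $K$, which has norm at most $\|K\|$.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{T:Log}]
Suppose $G/\gamma$ has a passive realization, and apply Lemma \ref{L:Edge}. The part of $K$ from the upper to the lower level is a contraction. Comparing coefficients of $z^{\alpha-\beta}$ gives
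\[
\gamma^{-1}|G_{ij}(1)|=\sum_{t=\beta}^\alpha\Psi_{i,\alpha-t}\,s_{ij}K_{ij}\,\Phi_{j,t-\beta},\qquad j\succ i .
\]
Here the $\Psi_{i,a}$ are row vectors and the $\Phi_{j,b}$ are column vectors. Sum over all edges and collect the terms with the same $t$. By Lemmas \ref{L:ExNorm} and \ref{L:Signs},
\[
\frac{(k-1)N}{2\gamma}\leq6\sum_{t\in J}\Bigl(\sum_{i:\,\alpha\geq t}\|\Psi_{i,\alpha-t}\|^2\Bigr)^{1/2}\Bigl(\sum_{j:\,\beta\leq t}\|\Phi_{j,t-\beta}\|^2\Bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{L:Edge}(i), the right-hand side is at most $6N$. Hence $\gamma\geq(k-1)/12$.
\end{proof}

\section{The separable gain and the shape of the poset}\label{S:Shape}

Finally we bound $\kappa(\cP)$, with no restriction on the degree. The \emph{width} of $\cP$ is the largest size of an antichain. The \emph{degeneracy} of a graph is the largest minimum degree of a subgraph. Thus forests are the graphs of degeneracy at most one.

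\begin{thm}\label{T:Shape}
Let $\cP$ be a finite poset of width $w$, whose Hasse diagram has degeneracy $\delta$ and whose comparability graph has degeneracy $\delta'$. Then
\[
\tfrac18\sqrt\delta\leq\kappa(\cP)\leq\min\bigl\{\sqrt w,\ 1+2\sqrt{\delta'}\bigr\}.
\]
In particular, $\frac18\sqrt\delta\leq\kappa(\cP)\leq1+2\sqrt\delta$ if $\cP$ has height two. The maximum of $\kappa(\cP)$ over the posets with $p$ elements lies between $\frac18\sqrt{\lfloor p/2\rfloor}$ and $\sqrt p$.
\end{thm}

The lower bound uses two published results. Let $a_e$ be finitely many matrices, and let $\lambda_e$ be the generators of a free group in its left regular representation. Haagerup and Pisier \cite{HP93} showed that
\begin{equation}\label{eqHP}
\Bigl\|\sum_ea_e\otimes\lambda_e\Bigr\|\leq2\max\Bigl\{\Bigl\|\sum_ea_e^*a_e\Bigr\|^{1/2},\ \Bigl\|\sum_ea_ea_e^*\Bigr\|^{1/2}\Bigr\}.
\end{equation}
By the strong convergence theorem of Collins and Male \cite{CM14}, if the $W_e$ are independent Haar distributed $m\times m$ unitaries, then $\|\sum_ea_e\otimes W_e\|$ converges almost surely to the left-hand side of \eqref{eqHP} as $m\to\infty$.

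\begin{proof}[\bf Proof of Theorem \ref{T:Shape}]
For the upper bounds let $\|G\|_\infty<1$. By Dilworth's theorem, $P$ is a union of $w$ disjoint chains. Let $Q$ be one of them. For $i\in\dn Q$, move the output $y_i$ to the least element of $Q\cap\up i$. This makes $G(\dn Q,Q)$ poset-causal over the chain $Q$, so it has a passive realization by Theorem \ref{T:Forest}.

With the outputs moved back, this is a passive realization over $\cP$ of the block columns of $G$ in $Q$. Now $G$ is the direct sum of these $w$ functions followed by $\mat{I&\cdots&I}$. Thus $\|G\|_\cP\leq\sqrt w$.

Next, repeatedly delete a vertex of least degree from the comparability graph, and assign to it the edges that are deleted with it. Each vertex receives at most $\delta'$ edges. Write $G=G_0+G_1+G_2$, where $G_0$ is the block diagonal part, $G_1$ consists of the blocks $G_{ij}$ whose edge is assigned to $j$, and $G_2$ of those whose edge is assigned to $i$.

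The constant map that sends a copy of $u_j$ downstream along each edge assigned to $j$ has norm at most $\sqrt{\delta'}$. The function $G_1$ is this map followed by a block diagonal function whose blocks are submatrices of block rows of $G$. Hence $\|G_1\|_\cP\leq\sqrt{\delta'}$. Dually $\|G_2\|_\cP\leq\sqrt{\delta'}$, and $\|G_0\|_\cP\leq1$.

For the lower bound assume $\delta\geq1$. Take a subgraph of the Hasse diagram with edge set $E$ and all degrees $d_i\geq\delta$. Number the edges and let $n_e=3^l$ for the $l$-th edge, so that the intervals $[n_e/2,n_e]$ are disjoint.

For an edge $e$ with child $i$ and parent $j$, let $a_e$ be the $p\times p$ matrix whose only nonzero entry is $c_e=\max\{d_i,d_j\}^{-1/2}$, in position $(i,j)$. Then $\sum a_e^*a_e\leq I$ and $\sum a_ea_e^*\leq I$. Put
\[
G(z)=\sum_{e\in E}z^{n_e}a_e\otimes W_e .
\]
The Lipschitz constant of $G$ on $\BT$ is bounded independently of $m$. Let $\eta>0$ and apply the two results above on a fine finite subset of $\BT$. This gives $m$ and unitaries $W_e$ with $\|G\|_\infty\leq2+\eta$.

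Suppose $G/\gamma$ has a passive realization. By Lemma \ref{L:Edge}(ii),
\[
\frac{c_e}\gamma=\frac1m\sum_{a+b=n_e}\tr\bigl(W_e^*\Psi_{i,a}K_{ij}\Phi_{j,b}\bigr).
\]
Multiply by $\sqrt{d_id_j}$ and sum over $e$. The left-hand side becomes at least $\sqrt\delta\,|E|/\gamma$. Write $\|X\|_2^2=\tr(X^*X)/m$. By the Cauchy--Schwarz inequality, the terms with $b\geq n_e/2$ contribute at most
\[
\Bigl(\sum_e\sum_ad_i\|\Psi_{i,a}K_{ij}\|_2^2\Bigr)^{1/2}\Bigl(\sum_e\sum_{n_e/2\leq b\leq n_e}d_j\|\Phi_{j,b}\|_2^2\Bigr)^{1/2}.
\]
The parents of $i$ form an antichain, so $\sum_jK_{ij}K_{ij}^*\leq I$ when $j$ runs over them, by Lemma \ref{L:Edge}(iii). In the second factor each pair $(j,b)$ occurs at most once. By Lemma \ref{L:Edge}(i), both double sums are therefore at most $\sum_id_i=2|E|$.

The terms with $a>n_e/2$ are estimated in the same way, with $K_{ij}$ attached to $\Phi_{j,b}$ and using the children of $j$. Altogether $\sqrt\delta\,|E|/\gamma\leq4|E|$. Thus $\|G\|_\cP\geq\sqrt\delta/4$, and letting $\eta\to0$ gives $\kappa(\cP)\geq\sqrt\delta/8$.

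For height two we have $\delta=\delta'$. For the last claim, take two antichains of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, with every element of the first above every element of the second. Then $\delta=\lfloor p/2\rfloor$.
\end{proof}

\section{Conclusion}

Once the realization is treated as a design variable, separable storage functions are exact for stable poset-causal systems over forests, and over no other posets. On any poset they lose at most a constant multiple of the logarithm of the McMillan degree. A loss of order $\sqrt p$ does occur, but by Theorem \ref{T:Log} only for systems whose degree is at least exponential in $\sqrt p$.

Two questions are left open. We have bounded the order of the passive realizations only for the posets in Theorem \ref{T:Contr}, and not for general forests or in Theorem \ref{T:Log}. Also, for posets of larger height the two bounds in Theorem \ref{T:Shape} can be far apart, and we do not know a combinatorial invariant that is comparable to $\kappa(\cP)$ in general.

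\begin{thebibliography}{99}

\bibitem{B84} J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, \emph{Acta Math.} \textbf{152} (1984), 1--48.

\bibitem{CM14} B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} \textbf{47} (2014), 147--163.

\bibitem{D95} K.R. Davidson, When locally contractive representations are completely contractive, \emph{J. Funct. Anal.} \textbf{128} (1995), 186--225.

\bibitem{DD07} K.R. Davidson and A.P. Donsig, Norms of Schur multipliers, \emph{Illinois J. Math.} \textbf{51} (2007), 743--766.

\bibitem{DPP94} K.R. Davidson, V.I. Paulsen and S.C. Power, Tree algebras, semidiscreteness, and dilation theory, \emph{Proc. London Math. Soc.} \textbf{68} (1994), 178--202.

\bibitem{DL26} Y. Du and J.S. Li, Realizations of linear systems with prescribed sparsity patterns, arXiv:2603.28754, 2026.

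\bibitem{HP93} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} \textbf{71} (1993), 889--925.

\bibitem{tHZ20} S. ter Horst and J. Zeelie, Realization theory for poset-causal systems: Controllability, observability and duality, arXiv:2010.05582, 2020.

\bibitem{KRvS12} P.L. Kempker, A.C.M. Ran and J.H. van Schuppen, Controllability and observability of coordinated linear systems, \emph{Linear Algebra Appl.} \textbf{437} (2012), 121--167.

\bibitem{LKR13} L. Lessard, M. Kristalny and A. Rantzer, On structured realizability and stabilizability of linear systems, \emph{Proc. American Control Conference}, 2013; arXiv:1212.1839.

\bibitem{MH78} P.J. Moylan and D.J. Hill, Stability criteria for large-scale systems, \emph{IEEE Trans. Automat. Control} \textbf{23} (1978), 143--149.

\bibitem{P70} S. Parrott, Unitary dilations for commuting contractions, \emph{Pacific J. Math.} \textbf{34} (1970), 481--490.

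\bibitem{P02} V.I. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem{PP88} V.I. Paulsen and S.C. Power, Lifting theorems for nest algebras, \emph{J. Operator Theory} \textbf{20} (1988), 311--327.

\bibitem{PP90} V.I. Paulsen and S.C. Power, Tensor products of non-self-adjoint operator algebras, \emph{Rocky Mountain J. Math.} \textbf{20} (1990), 331--350.

\bibitem{P82} V.V. Peller, Estimates of functions of power bounded operators on Hilbert spaces, \emph{J. Operator Theory} \textbf{7} (1982), 341--372.

\bibitem{P00} S. Petermichl, Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{330} (2000), 455--460.

\bibitem{P97} G. Pisier, A polynomially bounded operator on Hilbert space which is not similar to a contraction, \emph{J. Amer. Math. Soc.} \textbf{10} (1997), 351--369.

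\bibitem{SM09} H. Sandberg and R.M. Murray, Model reduction of interconnected linear systems, \emph{Optimal Control Appl. Methods} \textbf{30} (2009), 225--245.

\bibitem{S13} C.W. Scherer, Structured $H_\infty$-optimal control for nested interconnections: A state-space solution, \emph{Systems Control Lett.} \textbf{62} (2013); arXiv:1305.1746.

\bibitem{SP08} P. Shah and P.A. Parrilo, A partial order approach to decentralized control, \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008.

\bibitem{SP13} P. Shah and P.A. Parrilo, $\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback, \emph{IEEE Trans. Automat. Control} \textbf{58} (2013); arXiv:1111.1498.

\bibitem{TL11} T. Tanaka and C. Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, \emph{IEEE Trans. Automat. Control} \textbf{56} (2011), 2218--2223.

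\bibitem{W72} J.C. Willems, Dissipative dynamical systems, Parts I and II, \emph{Arch. Rational Mech. Anal.} \textbf{45} (1972), 321--393.

\bibitem{ZDG96} K. Zhou, J.C. Doyle and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.

\end{thebibliography}

\end{document}
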